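# Learning Faulty Formulas with Repeated Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A formula has been built with faults in any number of its gates, and we can only supply inputs and observe the output. Can we find out what it computes? Kannan and Tian studied this question for read-once formulas and asked about formulas whose parts share inputs. We treat AND/OR/NOT formulas of arbitrary depth in which each of the $n$ variables is read at most $k$ times. Given the order of the variables at the leaves and samples from a product distribution, we learn the faulty formula to error $\varepsilon$ under that distribution in time
$$\exp\big(k^{O(\log k)}\log^5(n/\varepsilon)\big).$$
The probes are non-adaptive, and the output is a circuit rather than a list of faults. For inverse-polynomial error, the time is quasi-polynomial for every fixed $k$ and remains $2^{n^{o(1)}}$ for all $k=2^{o(\sqrt{\log n})}$. The standard bound, from polynomial approximation, is $2^{\tilde O(\sqrt{kn})}$. The algorithm rests on a structural theorem: every AND/OR/NOT formula with $N$ leaves has a decision list of width $N/2^{\Omega(\sqrt{\log N})}$. This width is optimal up to the constant in the exponent.

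**Key words and phrases:** fault diagnosis, conformance learning, bounded-read formulas, decision lists

## 1 INTRODUCTION

The study of computation with faulty gates goes back to von Neumann [18], who asked how to design circuits that work in spite of their faults. Kannan and Tian [10] asked instead what can be discovered about a device that has already been built. In their model a learner holds the intended formula, the *blueprint*, and may probe a faulty *implementation* as a black box. They called this *conformance learning*. For read-once formulas they gave algorithms for testing equality, for locating faults under a balance condition, and for approximate learning under product distributions.

Their first open problem is to remove the read-once restriction. The difficulty they identify is that subformulas with common inputs cannot be examined separately. Changing one of them disturbs others, and the effects can mask or cancel each other.

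We address the approximate learning problem when inputs are shared. Formally, the blueprint is an AND/OR/NOT formula on $n$ variables, each occurring at most $k$ times. We place no condition on its depth, its balance, or the number of faults. Our results are as follows.

- Under any product distribution, the implementation can be learned to error $\varepsilon$ in time $\exp(k^{O(\log k)}\log^5(n/\varepsilon))$. The only information needed from the blueprint is the order of its leaves.
- Every AND/OR/NOT formula with $N$ leaves has a decision list of width $N/2^{\Omega(\sqrt{\log N})}$, and some require width $N/2^{O(\sqrt{\log N})}$.
- Exact diagnosis needs exponentially many queries when $k=3$, even with the oracle that suffices in the read-once case. If polynomial-size formulas compute subexponentially secure pseudorandom functions, approximate learning needs time $\exp(k^{\Omega(1)})$.

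The algorithm returns a circuit that imitates the implementation. It does not name the faulty gates, and we do not obtain polynomial time or a result for an unknown leaf order.

Read-once formulas can be learned without a blueprint, either exactly with membership and equivalence queries [2] or approximately under product distributions [16]. Under arbitrary distributions, three reads already make learning with queries cryptographically hard [3]. Theory revision [5] also starts from a given formula, but its query bounds depend on the number of edits.

Efficient learning under the uniform distribution is known for several classes of small depth: monotone read-$k$ DNF [6], general DNF with queries [8], and, in quasi-polynomial time, constant-depth circuits [12]. At unrestricted depth, formulas of size $s$ can be learned in time $2^{\tilde O(\sqrt s)}$ by polynomial approximation [14]. This method has been extended to more powerful leaves [9, 19], and it needs neither queries nor a blueprint. We know of no published $2^{n^{o(1)}}$ algorithm for unrestricted depth, even for $k=2$, the uniform distribution and a known topology.

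A standard way to exploit bounded reads is to find two large sets of variables whose occurrences rarely alternate [1]. Such sets shrink exponentially with $k$, so they give nothing once $k$ is much larger than $\log n$. We never separate the variables in this way. We show instead that the output is determined by a few layers of rules. Each rule inspects so few leaves that its variables, counted with all their other occurrences, occupy at most half of the formula. The rules can be recovered from restrictions to those variables, and the restrictions are learned recursively. The main issue is to keep errors from growing too quickly through the recursion.

Several ingredients are classical. We use the intersection property of minterms and maxterms of read-once formulas [11], Rivest's idea of repeatedly removing points covered by a consistent rule [15], and Freund's boost-by-majority weights [4]. Building a circuit from circuits for smaller instances, with an error-reduction step at each level, appears in the work of Impagliazzo and Wigderson [7].

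## 2 PRELIMINARIES

A *De Morgan formula* is an ordered binary tree of AND and OR gates whose leaves are literals or constants. Logarithms are to base 2, and $k,n\ge2$.

*Definition 2.1.* A *read-$k$ word* is a sequence $\pi=\pi_1\cdots\pi_N$ over $\{1,\dots,n\}$ in which no letter occurs more than $k$ times. A function *conforms* to $\pi$ if it is computed by a De Morgan formula with $N$ leaves whose $\ell$th leaf from the left is $x_{\pi_\ell}$, its negation, or a constant. The constant functions conform to the empty word.

A blueprint determines a word by listing its leaves. The implementation conforms to that word after any combination of the following faults:

- complementing a wire;
- fixing a wire to a constant;
- exchanging AND and OR at a gate;
- making a gate copy one of its inputs.

Indeed, negations can be pushed to the leaves, and a subformula can be made constant by giving all its leaves that value.

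For a set $Z$ of variables, let $\pi|_Z$ be the word obtained by deleting all other letters. If $F$ conforms to $\pi$, then fixing the variables outside $Z$ gives a function that conforms to $\pi|_Z$. To see this, remove the fixed leaves one at a time, replacing the parent of each by the leaf's sibling. If the leaf's value determines the parent's value, first give that value to every leaf of the sibling.

A *probe* evaluates the implementation $\hat f$ at a chosen input. Our main result is proved in Section 3.

**Theorem 2.2.** *There is a randomized algorithm that receives a read-$k$ word $\pi$, a parameter $0<\varepsilon<1/2$, samples from a product distribution $\mu$ on $\{0,1\}^n$, and black-box access to a function $\hat f$ conforming to $\pi$. With probability at least $1-\varepsilon$, it outputs a circuit $h$ such that*
$$\Pr_{x\sim\mu}[h(x)\ne\hat f(x)]\le\varepsilon .$$
*It runs in time $\exp(k^{O(\log k)}\log^5(n/\varepsilon))$ and makes $\exp(k^{O(\log k)}\log^3(n/\varepsilon))$ non-adaptive probes.*

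For example, with polylogarithmically many reads and inverse-polynomial error, the time is $\exp((\log n)^{O(\log\log n)})$.

A *decision list* is a sequence of conjunctions of literals, each with an output bit, ending with the empty conjunction. It returns the bit of the first satisfied conjunction. Its *width* is the largest number of literals in a conjunction. The algorithm uses a layered form of the upper bound below.

**Theorem 2.3.** *Every De Morgan formula with $N$ leaves has a decision list of width at most $14N\cdot2^{-\sqrt{(\log N)/3}}$. For infinitely many $N$, some read-once De Morgan formula with $N$ leaves requires width at least $N\cdot2^{-3\sqrt{\log N}}$.*

Section 4 proves the lower bound in Theorem 2.3, together with two limits on learning. A *$\{0,1\}$-oracle* takes a partial assignment and, for each output bit, returns an extension with that output or reports that none exists. Kannan and Tian locate all complementing faults in an identifiable read-once formula using such an oracle.

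**Proposition 2.4.** *For every even $n$ there is a read-3 blueprint on which any algorithm making $q$ probes and $\{0,1\}$-oracle calls locates complementing faults with worst-case success probability at most $(q+1)2^{-n/2}$.*

**Proposition 2.5.** *Suppose that some family of functions on $m$-bit inputs is computed by polynomial-size De Morgan formulas in the input and a key. Suppose also that, for some $\kappa>0$ and all large $m$, no oracle circuit of size $2^{m^\kappa}$ distinguishes a randomly keyed member from a random function with advantage $1/4$. Then the task in Theorem 2.2 requires time $\exp(k^{\Omega(1)})$, even with $n=k$, $\varepsilon=1/10$ and $\mu$ uniform.*

Section 5 applies Theorem 2.2 to circuits and to wiring faults.

## 3 LAYERED RULES AND LEARNING THE IMPLEMENTATION

### 3.1 Describing a Formula by Narrow Rules

We first regard the leaf values as independent bits. The formula is then a monotone read-once formula $\varphi$.

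A *1-certificate* of such a formula is the set of inputs reached from the root by following both children at each AND gate and one child at each OR gate. A *0-certificate* is defined with the roles exchanged. The output is $b$ exactly when all inputs of some $b$-certificate equal $b$.

A 0-certificate and a 1-certificate share exactly one input. At any gate that both reach, one follows both children and the other follows just one.

**Lemma 3.1.** *Let $t\ge2$ and $D\ge0$ be integers, and put $R_D=(7t^3)^D$. Let $\varphi$ be a monotone read-once formula with $N\ge t^{3D}$ leaves. Every $y\in\{0,1\}^N$ can be assigned a layer $\lambda(y)\in\{0,\dots,R_D-1\}$ and a set $Y(y)$ of leaves such that:*

1. *$Y(y)$ is a union of at most $R_D$ intervals in the leaf order, and $|Y(y)|\le(2^{-D}+6/t)N$.*
2. *If $y'$ agrees with $y$ on $Y(y)$, then $\lambda(y')\le\lambda(y)$. If moreover $\lambda(y')=\lambda(y)$, then $\varphi(y')=\varphi(y)$.*

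*Proof.* For $D=0$, use one layer and all the leaves. Let $D\ge1$ and proceed by induction.

**Blocks.** The size of a node is the number of leaves below it. Call a node *large* if its size exceeds $N/t^2$. The root is large and no leaf is. A *block* is a maximal subformula whose root is not large. A block is *light* if its size is at most $N/t^3$, and *medium* otherwise.

There are fewer than $t^3$ medium blocks, and the induction hypothesis for $D-1$ applies to each. Let $G$ be the formula formed by the large nodes, with the blocks as its inputs.

No large node has two light children, since $2N/t^3\le N/t^2$. Call a large node a *link* if it has a light child, and a *fork* otherwise. After the light blocks are deleted, the forks are the branching nodes of a tree whose leaves are the medium blocks. Hence there are fewer than $t^3$ forks.

**Light blocks.** There are fewer than $t^2$ minimal large nodes. Letting each other large node choose one large child therefore partitions the large nodes into fewer than $t^2$ downward paths. Removing the forks breaks these paths into fewer than $t^2+t^3$ runs of consecutive links.

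Cut each run into *segments*, working downward and closing a segment as soon as its light blocks have total size greater than $N/t^3$. There are at most $t^2+2t^3\le3t^3$ segments. The light blocks of a segment contain at most $2N/t^3$ leaves. These leaves form the difference of two nested subtrees, and so occupy at most two intervals.

A link is *active* at $y$ if its light child determines its value: the child is 0 under an AND gate or 1 under an OR gate. For a path $P$, let $a_P(y)$ count the segments of $P$ above the highest segment containing an active link. If there is no such segment, count all segments of $P$.

Define an input $z(y)$ to $G$ as follows. Each medium block has its true value. On each path, the light child of the highest active link has its true value. Every other light block has the value that makes its link inactive. Then
$$G(z(y))=\varphi(y),\tag{1}$$
because every changed value lies below a link whose output is fixed by an unchanged light child.

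**Medium blocks.** Initially no block is marked. As long as some 1-certificate of $G$ contains unmarked medium blocks of total size greater than $N/t$, mark those blocks. This happens fewer than $t$ times.

At the end, the unmarked medium blocks of any 1-certificate have total size at most $N/t$. Any 0-certificate meets each chosen 1-certificate once, so its marked blocks have total size at most $t\cdot N/t^2=N/t$.

One of the two classes of medium blocks, marked or unmarked, has total size at most $N/2$. Call that class $\mathcal A$ and the other $\mathcal M$. We have shown that there is a bit $b$ such that, in every $b$-certificate of $G$, the blocks of $\mathcal M$ have total size at most $N/t$.

**The layers and rules.** For $\beta\in\mathcal A$, let $\lambda_\beta$ and $Y_\beta$ be supplied by induction. Define
$$\alpha(y)=\sum_P a_P(y)+\sum_{\beta\in\mathcal A}\lambda_\beta(y),\qquad
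\lambda(y)=2\alpha(y)+\mathbf 1[\varphi(y)\ne b].$$
Since $\alpha\le3t^3+t^3(R_{D-1}-1)\le3t^3R_{D-1}$, we have $\lambda<R_D$.

Let $Y(y)$ consist of:

- for each path with an active link, the light leaves of the highest segment containing one;
- the sets $Y_\beta(y)$ for $\beta\in\mathcal A$;
- if $\varphi(y)=b$, all leaves of the blocks in $\Gamma\cap\mathcal M$, where $\Gamma$ is a $b$-certificate of $G$ on which $z(y)$ equals $b$.

This is a union of at most $2t^2+t^3R_{D-1}\le R_D$ intervals. Its size is at most
$$\frac{2N}t+\Big(2^{-(D-1)}+\frac6t\Big)\frac N2+\frac Nt=\Big(2^{-D}+\frac6t\Big)N.$$
This proves the first property.

Now suppose that $y'$ agrees with $y$ on $Y(y)$. No term of $\alpha$ is larger at $y'$ than at $y$. If some term is smaller, then $\lambda(y')<\lambda(y)$ and we are done.

Otherwise all terms are equal. By induction, every block in $\mathcal A$ has the same value at $y$ and $y'$. Each path either has no active link at both inputs, or has the same highest active segment with the same light leaf values in it. Thus $z(y')$ and $z(y)$ agree outside $\mathcal M$.

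If $\varphi(y)=b$, they also agree on $\Gamma\cap\mathcal M$. By (1), $\varphi(y')=b$, and the layers are equal. If $\varphi(y)\ne b$, the definition of $\lambda$ gives $\lambda(y')\le\lambda(y)$, with equality exactly when $\varphi(y')\ne b$. □

*Proof of the upper bound in Theorem 2.3.* The bound is trivial for $N<8$. Otherwise take $D=\lfloor\sqrt{(\log N)/3}\rfloor$ and $t=2^D$. For each $y$, form the rule "if the leaves agree with $y$ on $Y(y)$, output $\varphi(y)$." List the rules in increasing order of $\lambda(y)$.

An input $y'$ satisfies its own rule, so the first rule it satisfies has $\lambda(y)\le\lambda(y')$. By Lemma 3.1, that rule is correct. The width is at most $7N/2^D$, and substituting literals and constants for the leaves does not increase it. □

For the rest of this section, fix
$$t=24k,\qquad D=\lceil\log(4k)\rceil,\qquad r=(7t^3)^D=k^{O(\log k)},\qquad Q=(kn+1)^{2r}.$$

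**Corollary 3.2.** *From a read-$k$ word $\pi$ of length $N\ge r$, one can list a family $\mathcal Z$ of at most $Q$ sets of variables such that:*

1. *For each $Z\in\mathcal Z$, the word $\pi|_Z$ has length at most $N/2$.*
2. *For each $F$ conforming to $\pi$, there is a map $\lambda$ from inputs to $\{0,\dots,r-1\}$ with the following property. For every $x$ there is a $Z\in\mathcal Z$ such that $x'_Z=x_Z$ and $\lambda(x')\ge\lambda(x)$ together imply $F(x')=F(x)$.*

*Proof.* For each union $Y$ of at most $r$ intervals with $|Y|\le N/(2k)$, include the set $\{\pi_\ell:\ell\in Y\}$. There are at most $(N+1)^{2r}\le Q$ choices. The variables of each set occur at most $k|Y|\le N/2$ times. For the second property, apply Lemma 3.1 to the leaf values produced by $x$, noting that $2^{-D}+6/t\le1/(2k)$. □

The learner knows $\mathcal Z$. It knows neither the layers nor the rules.

### 3.2 Recovering the Rules from Restrictions

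We now describe one call of the recursive algorithm. It receives a word $\pi$ of length at least $r$ and a black box for a conforming function $F$. Inputs are drawn from the marginal of $\mu$ on the variables of $\pi$. Write $\|g\|=\mathbb E_x|g(x)|$.

Fix an odd integer $T$, to be chosen later, and put $m=2^T$ and $\delta=e^{-T/4}$. Assume that the algorithm has expected error at most $\eta$ on every instance whose word is at most half as long.

Recursion is used for only one operation.

**Lemma 3.3.** *Let $Z\in\mathcal Z$ and $c\in\{0,1\}$, and let $v$ be a given circuit with values in $[0,1]$. Define*
$$p(x)=\mathbb E_u\big[v(x_Z,u)\,\mathbf 1[F(x_Z,u)=c]\big],$$
*where $u$ is a random assignment to the variables outside $Z$. Using $m$ recursive calls, we can build a circuit $q$ with values in $[0,1]$, depending only on $x_Z$, such that $\mathbb E\|q-p\|\le\eta+\delta$.*

*Proof.* Draw fresh samples $u_1,\dots,u_m$. Each function $F(\cdot,u_i)$ conforms to $\pi|_Z$, so we can learn it recursively, obtaining $h_i$. Set
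$$q(x)=\frac1m\sum_{i=1}^m v(x_Z,u_i)\,\mathbf 1[h_i(x_Z)=c].$$
Replacing every $h_i$ by the true restriction changes $q$ by at most $\eta$ in expected norm. For each $x$, the resulting average has mean $p(x)$ and standard deviation at most $m^{-1/2}\le\delta$. □

Since $\mu$ is a product distribution, $p$ is a conditional expectation given $x_Z$. Consequently, for every set $C$ whose membership depends only on $x_Z$,
$$\mathbb E[\mathbf 1_C\,p]=\mathbb E\big[\mathbf 1_C\,v\,\mathbf 1[F=c]\big].\tag{2}$$

The next lemma predicts $F$ well under any given weighting of the inputs. Its additive error does not depend on how small the total weight is.

**Lemma 3.4.** *Let $w_0,w_1$ be given circuits with values in $[0,1]$. Define the measure*
$$\nu(S)=\mathbb E_x[\mathbf 1_S(x)\,w_{F(x)}(x)],$$
*and let $|\nu|$ be its total mass. Put $B=2(30rQ^2)^r$. With at most $2rQ$ applications of Lemma 3.3, we can build a Boolean circuit $g$ such that*
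$$\mathbb E\,\nu\{g\ne F\}\le\frac{|\nu|}{10}+2rQB(\eta+\delta).$$

*Proof.* Put $\theta=1/(10rQ)$. We assign labels in stages $s=0,\dots,r-1$. Let $X_s$ be the set of inputs still unlabeled before stage $s$, so that $X_0$ contains all inputs. Membership in $X_s$ is computed by the circuits already built.

For each $Z$ and $c$, apply Lemma 3.3 with $v=w_c\mathbf 1_{X_s}$. This gives an estimate $q_{s,Z,c}$ of $p_{s,Z,c}$. Define
$$E_{s,Z,c}=\{x:\ q_{s,Z,1-c}(x)\le\theta\,q_{s,Z,c}(x)\}.$$
If $x\in X_s$ lies in some $E_{s,Z,c}$, set $g(x)=c$ for the first such pair $(Z,c)$ in a fixed order. On the final unlabeled set $X_r$, set $g=0$.

Fix all the random choices, and write
$$\xi_{s,Z}=\sum_{c}\|q_{s,Z,c}-p_{s,Z,c}\|,\qquad \xi=\sum_{s,Z}\xi_{s,Z}.$$

**Wrong labels.** Fix $s,Z,c$, and suppress the indices $s,Z$. Membership in $E_c$ depends only on $x_Z$. By (2),
$$\nu(X_s\cap E_c\cap\{F\ne c\})=\mathbb E[\mathbf 1_{E_c}p_{1-c}]\le\theta\,\mathbb E[p_c]+\xi_{s,Z}.$$
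We have $\mathbb E[p_0+p_1]\le|\nu|$. Summing over $s,Z,c$, the inputs labeled wrongly during the stages have mass at most
$$rQ\theta|\nu|+2\xi=|\nu|/10+2\xi.\tag{3}$$

**Unlabeled inputs.** Take $\lambda$ from Corollary 3.2, and let
$$\ell_s=\nu\{x\in X_s:\lambda(x)<s\}.$$
Then $\ell_0=0$ and $\ell_r=\nu(X_r)$.

Again fix $s,Z,c$. Let $C$ be the set of $x$ such that every $x'$ with $x'_Z=x_Z$ and $\lambda(x')\ge s$ has $F(x')=c$. Membership in $C$ depends only on $x_Z$. Any point of $C$ with $F\ne c$ has layer less than $s$, so (2) gives $\mathbb E[\mathbf 1_Cp_{1-c}]\le\ell_s$.

Outside $E_c$ we have $q_c<q_{1-c}/\theta$. Therefore
$$\nu\big(X_s\cap(C\setminus E_c)\cap\{F=c\}\big)
=\mathbb E[\mathbf 1_{C\setminus E_c}\,p_c]\le\frac{\ell_s+\xi_{s,Z}}\theta .$$
By Corollary 3.2, every point of layer $s$ that remains in $X_{s+1}$ is counted on the left for some $Z$ and $c$. Hence
$$\ell_{s+1}\le\ell_s+\frac{2Q\ell_s+2\xi}\theta,
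\qquad\text{and so}\qquad
\ell_{s+1}+\xi\le\frac{3Q}\theta(\ell_s+\xi).$$
It follows that $\nu(X_r)+\xi\le(30rQ^2)^r\xi$.

Together with (3), this gives $\nu\{g\ne F\}\le|\nu|/10+B\xi$. Each application of Lemma 3.3 uses fresh randomness, so its bound holds conditional on all earlier stages. Thus $\mathbb E\xi\le2rQ(\eta+\delta)$. □

### 3.3 Reducing the Error and Completing the Recursion

Making $\theta$ as small as the desired error would make $B$ depend on that error, and the loss would compound at every level. We instead keep $\theta$ fixed and use boost-by-majority [4], whose weights stay in $[0,1]$.

**Lemma 3.5.** *Put $A=4rQB$. With $T$ applications of Lemma 3.4, we can build a circuit whose expected error $\eta'$ satisfies*
$$\eta'+\delta\le AT(\eta+\delta).$$

*Proof.* For $0\le j\le T$, define
$$\psi_j(e)=\Pr\big[e+\mathrm{Bin}(T-j,1/10)>T/2\big].$$
For $j<T$, let $\omega_j(e)=\psi_{j+1}(e+1)-\psi_{j+1}(e)$. Then $0\le\omega_j(e)\le1$ and
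$$\psi_j(e)=\psi_{j+1}(e)+\omega_j(e)/10.\tag{4}$$

Given $g_0,\dots,g_{j-1}$, obtain $g_j$ from Lemma 3.4 using
$$w_c(x)=\omega_j\big(|\{i<j:g_i(x)\ne c\}|\big).$$
These weights are computed from the earlier hypotheses alone. Let $\nu_j$ be the corresponding measure. The output is the majority of $g_0,\dots,g_{T-1}$.

Let $e_j(x)$ count the indices $i<j$ with $g_i(x)\ne F(x)$, and put $\Psi_j=\mathbb E_x\psi_j(e_j(x))$. The error of the majority is $\Psi_T$. Hoeffding's inequality gives $\Psi_0\le e^{-0.32T}\le\delta$. By (4),
$$\Psi_{j+1}-\Psi_j=\nu_j\{g_j\ne F\}-|\nu_j|/10.$$
Taking expectations and applying Lemma 3.4 to each round yields $\eta'\le\delta+2rQBT(\eta+\delta)$, which implies the claim. □

**Theorem 3.6 (Restatement of Theorem 2.2).** *Given a read-$k$ word and samples from a product distribution, a conforming black box can be learned to error $\varepsilon$ under that distribution, with probability at least $1-\varepsilon$. The time is $\exp(k^{O(\log k)}\log^5(n/\varepsilon))$, and there are $\exp(k^{O(\log k)}\log^3(n/\varepsilon))$ non-adaptive probes.*

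*Proof.* If the current word has length less than $r$, probe all assignments to its variables and return the truth table. Otherwise use Lemma 3.5. Every call uses the same $T$. Each recursive call halves the length of the word, so the recursion has depth at most $d=\lceil\log(kn)\rceil$.

**Accuracy.** The truth tables have error zero. By Lemma 3.5 and induction, the final expected error is at most $(AT)^de^{-T/4}$. Choose the least odd $T$ with
$$T\ge8\big(d\ln(8dA)+2\ln(1/\varepsilon)\big).$$
Since $d\ln T\le T/8+d\ln(8d)$, the expected error is at most $\varepsilon^2$. Markov's inequality gives the stated guarantee.

**Probes.** We have $\log A=O(r^2\log(kn))$, and hence
$$T=O\big(r^2\log^2(kn)+\log(1/\varepsilon)\big).$$
Each call makes at most $2rQTm=2^{O(T)}$ recursive calls. There are therefore $2^{O(dT)}$ probes in all. The sets $Z$ depend only on the words, and the assignments $u_i$ are fresh samples. So all probes can be chosen before any answer is seen.

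**Time.** A call has $rT$ stages in all. After each stage, keep one circuit that computes the completed hypotheses $g_i$ and the partial labeling of the current round.

The next stage uses at most $2Qm+1$ copies of this circuit, some with inputs fixed, and at most $2Qm$ recursively learned circuits. It also uses $2^{O(T)}$ gates for arithmetic, since the weights are rational numbers with denominator $10^T$. If the recursively learned circuits have size at most $S$, the call therefore returns a circuit of size at most $2^{O(rT^2)}S$.

The truth tables have size $2^{O(r)}$. The final circuit, and all circuits built along the way, can thus be written in time $2^{O(drT^2)}$. Substituting $r=k^{O(\log k)}$ gives both bounds. □

## 4 LOWER BOUNDS

We first show that the width in Theorem 2.3 has the right form. In particular, reducing the width to a $1/k$ fraction of the leaves can require the formula to have $k^{\Omega(\log k)}$ leaves. This limits our structural approach, but it is not a lower bound on learning.

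*Definition 4.1.* A function $f$ is *$(a,b)$-flexible* if there are nonempty sets $X_0\subseteq f^{-1}(0)$ and $X_1\subseteq f^{-1}(1)$ with the following properties:

- any point of $X_0$ can be changed into a point of $X_1$ while preserving any prescribed set of fewer than $a$ coordinates;
- any point of $X_1$ can be changed into a point of $X_0$ while preserving any prescribed set of fewer than $b$ coordinates.

Such a function requires decision-list width at least $\min(a,b)$. Consider the first conjunction satisfied by a point of $X_0\cup X_1$. If it were narrower, points of both sets would satisfy it and receive the same output.

*Proof of the lower bound in Theorem 2.3.* The OR of $\rho$ variables is $(\rho,1)$-flexible, using the zero vector and the unit vectors. Suppose that $f$ is $(\rho b,b)$-flexible. On disjoint sets of variables, define
$$f'=\bigvee_{i=1}^{2\rho}\big(f(u_i)\wedge\neg f(v_i)\big).$$
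We claim that $f'$ is $(\rho^2b,\rho b)$-flexible.

Call a pair $(u_i,v_i)$ *idle*, *on* or *spent* if it lies in $X_0\times X_0$, $X_1\times X_0$ or $X_1\times X_1$, respectively. Of these, only an on pair satisfies its term. Let $X'_0$ contain the inputs with $\rho$ spent pairs and $\rho$ idle pairs. Let $X'_1$ contain those with $\rho$ spent pairs, one on pair and $\rho-1$ idle pairs.

Start in $X'_0$ and prescribe fewer than $\rho^2b$ coordinates. Some idle pair has fewer than $\rho b$ prescribed coordinates. Moving its first half into $X_1$ gives a point of $X'_1$.

Next start in $X'_1$ and prescribe fewer than $\rho b$ coordinates. Move the second half of the on pair into $X_1$, making it spent. One of the $\rho$ originally spent pairs has fewer than $b$ prescribed coordinates. Move both its halves into $X_0$. The result lies in $X'_0$, proving the claim.

Apply this construction $D$ times with $\rho=2^D$. The resulting read-once formula has $N=\rho(4\rho)^D=2^{D^2+3D}$ leaves. It requires width at least $\rho^D=N/8^D$, and $D\le\sqrt{\log N}$. □

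*Proof of Proposition 2.4.* Let $n=2m$, and take the blueprint
$$\Big(\bigwedge_{i=1}^m(x_i\vee y_i)\wedge(\bar x_i\vee\bar y_i)\Big)\wedge(x_1\vee\dots\vee x_m).$$
For $a\in\{0,1\}^m$, complement the $i$th leaf of the last clause when $a_i=1$. The resulting function $F_a$ accepts exactly the pairs $(x,\bar x)$ with $x\ne a$.

Let $F_*$ accept all pairs $(x,\bar x)$, and fix an oracle for it. Each probe or oracle answer exhibits at most one accepted point. Unless that point is $(a,\bar a)$, the answer is also valid for $F_a$. In particular, a subcube on which $F_*$ is always 1 consists of a single point. Let the oracle for $F_a$ use these answers whenever they are valid.

Fix the algorithm's random choices. For all but $q$ values of $a$, its run on $F_a$ is identical to its run on $F_*$. It is therefore correct for at most $q+1$ values of $a$. Averaging over $a$ and the random choices proves the bound. □

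The last proof is the standard argument that pseudorandom functions cannot be learned [17]. Candidates computed by polynomial-size formulas are given in [13].

*Proof of Proposition 2.5.* Suppose the formulas have at most $m^a$ leaves, where $a\ge1$, and take $m=\lfloor k^{1/a}\rfloor$. Every choice of key gives a function conforming to the same read-$k$ word.

Run a learner with time bound $\tau$ on the unknown function, and test its hypothesis at a fresh uniform point. For a member of the family, the test succeeds with probability at least $0.81$. For a random function, it succeeds with probability at most $1/2+\tau2^{-m}$. The test has circuit size polynomial in $\tau$ and $k$. Security therefore forces $\tau\ge\exp(k^{\Omega(1)})$. □

## 5 CIRCUITS AND WIRING FAULTS

Theorem 2.2 also allows limited sharing of internal gates, and limited uncertainty about the wiring. Suppose that the blueprint is a single-output AND/OR/NOT circuit. Give each input wire a known, nonempty list of variables to which it may have been connected.

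**Corollary 5.1.** *Suppose that, for each variable, at most $k$ directed paths to the output begin with a wire whose list contains that variable. Allow any connections from the lists and any of the faults described in Section 2. Then the implementation can be learned under product distributions within the bounds of Theorem 2.2, plus time polynomial in the blueprint's size and $kn$.*

*Proof.* Unfold the circuit into a formula, with one leaf for each path. Replace each leaf by an OR over its list. The resulting word is read-$k$.

A choice of connection is represented by setting the other leaves of that OR to 0. A fault in a shared gate is represented by the same fault in every copy of the gate. Every permitted implementation therefore conforms to the word. □

## 6 CONCLUSIONS AND OPEN PROBLEMS

Under product distributions, a faulty AND/OR/NOT formula can be learned from its leaf order without examining its parts separately. At inverse-polynomial error, the time stays $2^{n^{o(1)}}$ even when every variable is read far more than polylogarithmically often.

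Three questions remain. First, can the time be made polynomial for fixed $k$? Second, can $k^{O(\log k)}$ be replaced by a polynomial in $k$? That would match Proposition 2.5 up to the degree of the polynomial, but the lower bound in Theorem 2.3 suggests that a different structural argument is needed. Third, can the leaf order be dispensed with? Our algorithm uses it only to list the sets in Corollary 3.2, so it would suffice to find comparable families by probing.

## REFERENCES

[1] N. Alon and W. Maass. 1988. Meanders and their applications in lower bounds arguments. *J. Comput. System Sci.* 37, 2, 118–129.

[2] D. Angluin, L. Hellerstein, and M. Karpinski. 1993. Learning read-once formulas with queries. *J. ACM* 40, 1, 185–210.

[3] D. Angluin and M. Kharitonov. 1995. When won't membership queries help? *J. Comput. System Sci.* 50, 2, 336–355.

[4] Y. Freund. 1995. Boosting a weak learning algorithm by majority. *Inform. Comput.* 121, 2, 256–285.

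[5] J. Goldsmith, R. H. Sloan, B. Szörényi, and G. Turán. 2004. Theory revision with queries: Horn, read-once, and parity formulas. *Artificial Intelligence* 156, 2, 139–176.

[6] T. Hancock and Y. Mansour. 1991. Learning monotone $k\mu$ DNF formulas on product distributions. In *Proceedings of COLT*.

[7] R. Impagliazzo and A. Wigderson. 2001. Randomness vs time: Derandomization under a uniform assumption. *J. Comput. System Sci.* 63, 4, 672–688.

[8] J. C. Jackson. 1997. An efficient membership-query algorithm for learning DNF with respect to the uniform distribution. *J. Comput. System Sci.* 55, 3, 414–440.

[9] V. Kabanets, S. Koroth, Z. Lu, D. Myrisiotis, and I. Oliveira. 2020. Algorithms and lower bounds for de Morgan formulas of low-communication leaf gates. arXiv:2002.08533.

[10] S. Kannan and K. T. Tian. 2019. Locating errors in faulty formulas. *ACM Trans. Algorithms* 15, 3, Article 34.

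[11] M. Karchmer, N. Linial, I. Newman, M. Saks, and A. Wigderson. 1993. Combinatorial characterization of read-once formulae. *Discrete Math.* 114, 275–282.

[12] N. Linial, Y. Mansour, and N. Nisan. 1993. Constant depth circuits, Fourier transform, and learnability. *J. ACM* 40, 3, 607–620.

[13] M. Naor and O. Reingold. 2004. Number-theoretic constructions of efficient pseudo-random functions. *J. ACM* 51, 2, 231–262.

[14] B. W. Reichardt. 2011. Reflections for quantum query algorithms. In *Proceedings of SODA*, 560–569.

[15] R. L. Rivest. 1987. Learning decision lists. *Mach. Learn.* 2, 3, 229–246.

[16] R. E. Schapire. 1994. Learning probabilistic read-once formulas on product distributions. *Mach. Learn.* 14, 1, 47–81.

[17] L. G. Valiant. 1984. A theory of the learnable. *Commun. ACM* 27, 11, 1134–1142.

[18] J. von Neumann. 1956. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*. Princeton University Press, 43–98.

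[19] *Subexponential-time agnostic learning of halfspace compositions.* Preprint, arXiv:2612.42369.
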